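# Efficiently Learning One Convolutional Layer Takes Quadratically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Klivans and Meka showed that one ReLU filter with overlapping patches and average pooling can be learned in polynomial time from symmetric inputs. Their sample bound grows with the image, although the number of unknowns does not. We show that this growth is unavoidable, and we determine its rate.

Consider $k$ patches of size $r$, isotropic inputs, noise variance $\rho$ and target loss $\epsilon$. Assuming the hardness of Learning with Errors, every polynomial-time learner needs essentially $k^2r(1+\rho/\epsilon)$ samples. The bound covers improper learners and noiseless labels, in every fixed dimension and at every stride up to half the filter width. A variant of Convotron that updates along one corner of the image attains it. Without a time limit, $\tilde O(r/\epsilon)$ samples suffice.

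We also show that when circular padding removes the corners, no polynomial-time learner exists.

## 1 Introduction

A standard argument for weight sharing is that the amount of data needed should depend on the filter and not on the image. We ask whether an efficient algorithm can realize this benefit for the network
$$f_w(x)=\frac1k\sum_t\sigma(w^TP_tx),$$
where the $k$ matrices $P_t$ select patches of size $r$ and $\sigma$ is a ReLU or leaky ReLU.

The Convotron algorithm of Goel, Klivans and Meka [GKM18] learns this network from symmetric, well-conditioned inputs, for patch and stride convolutions in one and two dimensions. Its guarantee is a large polynomial. In one dimension, with stride one, identity covariance and no noise, it is of order at least $k^5r$. We determine how far it can be lowered.

### 1.1 Our Contributions

We take inputs that are symmetric and isotropic, with patches of norm $O(\sqrt r)$.

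- **Lower bound.** Fix any $\gamma>0$, and let $r$ and $1/\epsilon$ lie between $k^\gamma$ and $\mathrm{poly}(k)$. Under Learning with Errors (LWE), a polynomial-time learner needs $k^{2-\gamma}r(1+\rho/\epsilon)$ samples (Theorem 3). Under subexponential LWE, every $k^\gamma$ can be replaced by $\mathrm{polylog}(k)$.
- **Matching algorithm.** In polynomial time, $O(k^2r(1+\rho/\epsilon)\log(1/\epsilon))$ samples suffice (Theorem 1).
- **The factor $k^2$ is computational.** With unlimited time, $\tilde O(r/\epsilon)$ samples suffice (Theorem 2).
- **Circular padding.** At stride one, it makes polynomial-time learning impossible under LWE (Corollary 1).

For a two-dimensional image at stride one, efficiency therefore costs a factor of about the fourth power of the side length.

The lower bounds are our main results, and the two upper bounds are short. We treat square images and filters. Our hard distributions depend on the filter and contain isolated large pixels. The assumptions of [GKM18] allow both, but we claim nothing for sub-Gaussian inputs.

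### 1.2 Our Approach

Convotron learns from the odd part of $f_w$, which is linear. If we hide secret keys in a part of the filter that is a discrete derivative, this linear part telescopes. The keys then enter it only at the corners of the image, with weight $1/k$. Detecting a term of size $1/k$ under noise of size about one takes $k^2$ samples. We hide about $r$ keys and let each sample involve only one.

There are two difficulties. First, the labels may be exact. We therefore make the network produce its own noise, by decrypting a random integer stored in the interior of the image. This integer masks a bit of the very key that encrypts it, so we need security for key-dependent messages.

Second, at small strides every part of the filter passes over every part of the image. Any unwanted interaction, however small, might reveal the keys through an exact label. We give each key its own frequency and place a few large pixels so that the activation is linear at all unwanted shifts. The interactions then cancel exactly.

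### 1.3 Related Work

Earlier hardness results for one filter use unrestricted input distributions. Brutzkus and Globerson [BG17] proved NP-hardness of proper learning. Daniely and Vardi [DV20] proved hardness of improper learning for disjoint patches with a clipped output. We know of no earlier lower bound for prediction that grows with $k$ in a setting where Convotron succeeds.

Du et al. [DWZ+18] found the statistical rate for linear activations, which is nearly independent of $k$ under average pooling. Cao and Gu [CG19] obtained nearly linear sample bounds for disjoint Gaussian patches. Du and Goel [DG18] extended Convotron to unknown output weights at large strides. For Gaussian inputs, all positive combinations of ReLUs are now learnable in polynomial time [DDWZ26, Zhe26].

Gaps between statistical and efficient sample complexity go back to Decatur, Goldreich and Ron [DGR99], who designed classes whose examples slowly reveal a key. See [DLS13] for a gap in a natural class and [BKST25] for recent work. Using decryption as a hard concept is due to Kearns and Valiant [KV94], and for lattices to Klivans and Sherstov [KS09]. Lemma 2 is a form of the circular-security argument of Applebaum, Cash, Peikert and Sahai [ACPS09].

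## 2 Preliminaries

Write $[n]=\{0,\dots,n-1\}$, and let $\delta_p$ denote a standard basis vector. For $a\in\{0,1\}^D$, let $|a|$ be its number of ones. Fix a dimension $D\ge1$ and a rational $\alpha=\alpha_1/\alpha_2\in[0,1)$, and let
$$\sigma(z)=\tfrac{1+\alpha}2z+\tfrac{1-\alpha}2|z|.$$
Implied constants may depend on $D$ and $\alpha$.

Filters are indexed by $[r_1]^D$ and images by $[(k_1-1)d+r_1]^D$, where $d$ is the stride. The patches are $(P_tx)_a=x_{dt+a}$ for $t\in[k_1]^D$. Thus $k=k_1^D$ and $r=r_1^D$.

**Assumptions 1.**

(a) **Learning Model:** $y=f_{w_*}(x)+\xi$, where $\|w_*\|\le1$ and $\xi\sim N(0,\rho)$ is independent of $x$. Here $0\le\rho\le1$.

(b) **Distribution:** $x$ and $-x$ have the same law, $\mathbb E[xx^T]=I$, and always $\|P_tx\|^2\le Br$. Here $B$ is a sufficiently large constant.

(c) **Patch Structure:** $2d\le r_1\le k_1d$.

The inequality $r_1\le k_1d$ is also implied by the assumptions on image size in [GKM18].

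A learner must output, with probability at least $2/3$, a hypothesis $h$ with $\mathbb E(h(x)-f_{w_*}(x))^2\le\epsilon$. A polynomial-time learner must also be able to evaluate $h$ in polynomial time. It may request approximations of real inputs to any precision that its running time permits.

For lower bounds we let $k\to\infty$ with $r,1/\epsilon\le\mathrm{poly}(k)$. *Negligible* means $k^{-\omega(1)}$. Our reductions are circuits, with fixed real constants built in to sufficient precision.

**Assumption 2 (LWE).** Let $(2+\ln k)^{2D}\le\ell\le k$ and $16\le q\le\ell^{c_0}$, for a constant $c_0$. Let $\chi$ be a distribution on the integers in $[-q/8,q/8]$. For a uniform secret $s\in\{\pm1\}^{\ell-1}$, consider samples
$$(a,\langle a,s\rangle+e \bmod q),\qquad a\text{ uniform in }\mathbb Z_q^{\ell-1},\quad e\sim\chi .$$
We assume that no circuits of size $\mathrm{poly}(k)$ distinguish such samples from uniform ones with constant advantage.

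Micciancio [Mic18] proved that LWE with binary secrets and any polynomial number of samples is at least as hard as standard LWE [Reg09]. For odd $q$, secrets in $\{0,1\}$ and in $\{\pm1\}$ are equivalent, and narrow Gaussian errors can be truncated at negligible cost. So the usual assumption with polynomial modulus allows $\ell$ to be any small power of $k$, with $c_0$ fixed. Subexponential hardness allows $\ell=\mathrm{polylog}(k)$. Exponents hidden in $\ell^{O(1)}$ depend only on $D$ and $c_0$.

### 2.1 Some Useful Properties

**Lemma 1** (after [GKM18])**.** *Under Assumption 1(b),*
$$\mathbb E[f_w(x)x]=\frac{1+\alpha}{2k}\sum_tP_t^Tw,\qquad \mathbb E(f_w(x)-f_{w'}(x))^2\le\|w-w'\|^2.$$

A *key* is a vector $u=(u_1,\dots,u_\ell)\in\{\pm1\}^\ell$. Put $\Delta=\lfloor q/4\rfloor$. To encrypt a bit $\beta$, draw $e\sim\chi$ and output a uniform $c\in[q]^\ell$ subject to
$$\langle c,u\rangle\equiv e+2\Delta\beta\pmod q.$$
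For a power of two $M\le k$, we encrypt $\nu\in[M]$ bit by bit.

The next lemma lets us encrypt a function of a key bit without knowing that bit.

**Lemma 2.** *There is an efficient map that takes $u_1$, an index $b$, a function $g:\{\pm1\}\to\{0,1\}$ and one sample, and outputs $c\in[q]^\ell$. On an LWE sample with secret $(u_2,\dots,u_\ell)$, the output is distributed as an encryption of $g(u_b)$. On a uniform sample, it is uniform.*

Average pooling can only add activations. We therefore need to decrypt with positive coefficients. Put $N=\ell^4q$.

**Lemma 3.** *From an encryption of $\nu\in[M]$ one can efficiently compute, without the key, a number $\Gamma$ and vectors $z_1,\dots,z_N\in\mathbb R^\ell$ such that*
$$\sum_{i=1}^N|\langle z_i,u\rangle|=\Gamma+\nu,\qquad \|z_i\|_\infty\le NM.$$
*The matrices $\mathbb E[z_iz_i^T]$ depend on neither $u$ nor $\nu$.*

Appendix A proves these three lemmas.

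## 3 The Corner Convotron Algorithm

We change only the direction of Convotron's update. For $a\in[r_1]^D$ define
$$(\partial x)_a=\sum_{a'\in\{0,1\}^D}(-1)^{|a'|}x_{a-da'},$$
where pixels with a negative index are zero. This vector depends only on the first patch.

> **Algorithm 1: Corner Convotron**
>
> Start at $w_0=0$.
>
> For $i=0,\dots,T-1$, draw $(x,y)$ and set $w_{i+1}=w_i+\eta\,(y-f_{w_i}(x))\,\partial x$.
>
> Output $w_T$.

**Theorem 1.** *Under Assumptions 1, for $\epsilon\le 1/2$, suitable $\eta$ and $T=O(k^2r(1+\rho/\epsilon)\log(1/\epsilon))$, we have $\|w_T-w_*\|^2\le\epsilon$ with probability at least $4/5$.*

*Proof.* We follow the analysis in [GKM18]. Extend $w$ by zero. Lemma 1 and $r_1\le k_1d$ give
$$\mathbb E[f_w(x)x_a]=\frac{1+\alpha}{2k}\sum_{t\in\mathbb Z_{\ge0}^D}w_{a-dt}\qquad(a\in[r_1]^D).$$
Taking differences gives $\mathbb E[f_w(x)\partial x]=\frac{1+\alpha}{2k}w$. Also $\|\partial x\|^2\le A:=4^DBr$. Hence $E_i=\mathbb E\|w_i-w_*\|^2$ satisfies
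$$E_{i+1}\le(1-\eta/k)E_i+A\eta^2(E_i+\rho).$$
With $\eta=1/(20Ak(1+\rho/\epsilon))$ this yields $E_T\le e^{-\eta T/2k}+\epsilon/10$. Take $T=\lceil(2k/\eta)\ln(10/\epsilon)\rceil$ and apply Markov's inequality. ∎

By Lemma 1, the loss is then at most $\epsilon$ as well.

### 3.1 Learning without a Time Limit

**Theorem 2.** *Under Assumptions 1, least squares over a net of the unit ball learns with $\tilde O(r/\epsilon)$ samples, independently of $k$.*

This is a routine application of [SST10], and is proved in Appendix A.

## 4 How Many Samples Does an Efficient Learner Need?

**Theorem 3.** *There is a constant $C=C(D,c_0)$ with the following property. Suppose that Assumption 2 holds and that $k,r,1/\epsilon\ge\ell^C$. Then no polynomial-time algorithm learns all instances satisfying Assumptions 1 from*
$$\frac{k^2r\,(1+\rho/\epsilon)}{\ell^C}$$
*samples. This holds for each patch structure allowed by Assumption 1(c) and each $\rho\in[0,1]$.*

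We first isolate what the proof needs from the architecture.

**Definition.** A *$(J,M,U)$-embedding*, with $J\le r$, assigns a filter $w$ to each tuple of keys $(u^1,\dots,u^J)$. It has two efficient randomized procedures, neither of which knows the keys.

- The *idle* procedure outputs an image $x$ and a number $y_0$.
- The *live* procedure receives an index $j$ and chooses an index $b$ and an integer $\zeta=O(1)$. It then receives an encryption of some $\nu\in[M]$ under $u^j$, and outputs $x$ and $y_0$.

For all but a negligible fraction of key tuples, we require two properties.

1. We have $\|w\|\le1$. For uniform $j$ and any law of $\nu$, the mixture of live and idle images with weights $1/3$ and $2/3$ satisfies Assumption 1(b).
2. Except with negligible probability, idle images have $f_w(x)=y_0$, and live images have
$$f_w(x)=y_0+U(\nu+\zeta u^j_b).\tag{1}$$

**Lemma 4.** *Suppose that Assumption 2 holds and that there is a $(J,M,U)$-embedding with $M\to\infty$ and $\epsilon\le(UM/2000)^2$. Then no polynomial-time learner succeeds with $T=o(JM^2(1+\rho/\epsilon))$ samples. If $\zeta$ is always zero, no polynomial-time learner succeeds at all.*

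*Proof.* Scale $w$, $y_0$ and $U$ down by a common factor so that $UM=2000\sqrt\epsilon$. Draw the plaintexts from
$$\mu(\nu)=\tfrac2M\sin^2(\pi\nu/M),\qquad\nu\in[M].$$
Suppose that a learner exists. We compare three experiments.

**Experiment 0.** Draw uniform keys and a uniform index $j^*$. Generate $T$ images, label them by the formulas in property 2, add the noise $\xi$, and run the learner. Then generate a fresh live pair $(x^*,y_0^*)$ with index $j^*$ and plaintext $\nu^*\sim\mu$. Accept if
$$|h(x^*)-y_0^*-U\nu^*|\le UM/100=20\sqrt\epsilon.$$

With probability at least $2/3-o(1)$, the hypothesis has loss at most $\epsilon$, and so at most $3\epsilon$ on live images. Its error on $x^*$ is then at most $\sqrt{30\epsilon}$ with probability at least $0.9$. Since $U|\zeta|=o(\sqrt\epsilon)$, we accept with probability at least $0.6-o(1)$.

**Experiment 1.** Write $u=u^{j^*}$. We change how $(\nu,\xi)$ is drawn in the live training samples with index $j^*$. Draw $\nu'\sim\mu$ and $\xi'\sim N(0,\rho)$, and set
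$$(\nu,\xi)=\begin{cases}(\nu'-\zeta u_b,\ \xi')&\text{if }\rho\le\epsilon,\\(\nu',\ \xi'-U\zeta u_b)&\text{if }\rho>\epsilon.\end{cases}$$
Encrypt $\nu\bmod M$ and keep formula (1). In both cases the label equals $y_0+U\nu'+\xi'$.

We bound the change using the Hellinger distance, $d_H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Its square is subadditive over products, and $d_H$ bounds total variation.

Extended by zero, $\sqrt\mu$ has at most $M$ nonzero increments, each at most $\sqrt2\pi M^{-3/2}$ in absolute value. Shifting $\mu$ by $\zeta$ therefore gives $d_H^2\le2\pi^2\zeta^2/M^2$. Shifting $N(0,\rho)$ by $U\zeta$ gives $d_H^2\le U^2\zeta^2/(4\rho)=O(\epsilon/(\rho M^2))$.

Given the keys and $j^*$, the samples are independent, and each is affected with probability at most $1/J$. The two experiments thus satisfy
$$d_H^2=O\!\left(\frac{T}{JM^2(1+\rho/\epsilon)}\right)=o(1).$$
If $\zeta$ is always zero, they are identical for every $T$.

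**Experiment 2.** Replace every ciphertext under $u$, including those in the test image, by a uniform vector. Continue to label the affected training samples by $y_0+U\nu'+\xi'$. Now $\nu^*$ is independent of $(h,x^*,y_0^*)$. We accept with probability at most $(2/M)(M/50+1)=0.04+o(1)$.

In Experiment 1, each bit encrypted under $u$ is a known function of a single $u_b$, and the labels can be computed without $u$. A distinguisher can choose $u_1$ and the other keys itself, and produce these ciphertexts by Lemma 2. On LWE samples it runs Experiment 1, and on uniform samples it runs Experiment 2. Its advantage exceeds $1/2$, contradicting Assumption 2. ∎

## 5 Which Patch Structures Can Hide Keys?

Call an embedding *good* if
$$J\ge r/\ell^{O(1)},\qquad M\ge k/\ell^{O(1)},\qquad U\ge 1/(k\ell^{O(1)}).$$
We construct one for every stride. Throughout, $k,r\ge\ell^C$ for a large constant $C$, and $r_0=\lfloor r_1/d\rfloor$. Every $\pm$ in the description of an image is an independent uniform sign.

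### 5.1 Large Stride

**Lemma 5.** *If $r_0<160\ell^3N$, there is a good embedding.*

*Proof.* Here $d^D\ge r/\ell^{O(1)}$. View pixel $dt+e$ as channel $e\in[d]^D$ of site $t\in\{0,\dots,k_1\}^D$. Form $J=\lfloor d^D/(\ell+1)\rfloor$ disjoint groups of $\ell+1$ channels. At site $a\in\{0,1\}^D$ and group $j$, let the filter equal
$$\frac{\big((-1)^{|a|}u^j,\ \ell\big)}{2\ell\sqrt{2^DJ}},$$
and let it vanish elsewhere. Then $\|w\|\le1$. Pixels outside these sites and groups never meet a nonzero weight, and we fill them with independent signs.

An image uses one group $j$ and one uniformly chosen class of sites modulo 2. An idle image also chooses $j$ uniformly. Each site $t$ in the class holds $\sqrt{2^DJ}\,(g_t,\beta_t)$ in group $j$, where $g_t\in\mathbb R^\ell$. All other grouped pixels are zero. The nonzero weights of a patch meet exactly one site of the class, so
$$2\ell k\,f_w(x)=\sum_{t\text{ in the class}}\ \sum_{\substack{a\in\{0,1\}^D\\ t-a\in[k_1]^D}}\sigma\big((-1)^{|a|}\langle u^j,g_t\rangle+\ell\beta_t\big).$$

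**Live images.** Set all $\beta_t=0$ and choose $b$ uniformly. At each corner $t\in\{0,k_1\}^D$ in the class, put $g_t=\pm\sqrt{3\ell}\,\delta_b$. A corner contributes a single term, which is a constant plus $\pm U_0u^j_b$, where $U_0=\sqrt{3\ell}(1+\alpha)/2$.

The class has at least $k/3^D$ interior sites. Let $H=\lfloor k/(3^DN)\rfloor$. For each vector $z_i$ of Lemma 3, put $g_t=\pm\lambda z_i$ at $H$ prescribed interior sites. Set the remaining $g_t$ to zero. The interior contributes $2^{D-1}(1-\alpha)H\lambda(\Gamma+\nu)$, and we choose $\lambda$ so that this equals $U_0(\Gamma+\nu)$. Then (1) holds with $U=U_0/(2\ell k)$ and $|\zeta|\le2^D$.

We have $\lambda\le\ell^{O(1)}/k$. Let $M$ be the largest power of two with
$$M\le k,\qquad \lambda NM\le\ell^{-3}.\tag{2}$$
Then $M\ge k/\ell^{O(1)}$. Let $K_t=\mathbb E[g_tg_t^T]$, conditioned on the class of $t$ being chosen. By Lemma 3 it does not depend on the keys. It equals $3I$ at corners, and $K_t\preceq I$ elsewhere.

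**Idle images.** Put $\beta_t=\pm\sqrt{3/2}$, and let $g_t$ be $((3I-K_t)/2)^{1/2}$ times a fresh uniform sign vector. At corners, $g_t=0$. At any other site, $|\langle u^j,g_t\rangle|\le\ell|\beta_t|$, so all its terms lie on one linear piece of $\sigma$. Half of them have $|a|$ even, so the key cancels. Hence $f_w(x)$ can be computed without the keys.

The mixture is symmetric, and its covariance is $I$ by the choice of idle images. Each site has squared norm $O(d^D)$, so each patch has squared norm $O(r)$. ∎

### 5.2 Small Stride

Now let $r_0\ge160\ell^3N$. We first work at stride one, with shifts $t\in[k_1]^D$, filter side $r_0\le k_1$, and an image whose sides are at least $k_1+r_0-1$. Arrays are extended by zero, and we write
$$(w\star x)_t=\sum_aw_ax_{t+a},\qquad F_w(x)=\sum_{t\in[k_1]^D}\sigma((w\star x)_t).$$

#### 5.2.1 The Filter

Let $R$ be the largest multiple of 4 such that $L:=\ell^3R\le r_0/(20N)$. Put $m=3\ell R$, so that $m\le L/4$. The keys are indexed by integer vectors $j\in[R/4,R/2)^D$, and we write $\omega_{j_i}=2\pi j_i/R$. For $1\le b\le\ell$, define
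$$\psi_{j,b}(a)=\prod_{i=1}^D\cos(\omega_{j_i}a_i)\quad\text{for }a\in[2bR,2bR+R)^D,$$
and let $\psi_{j,b}$ vanish elsewhere. These arrays are orthogonal, with squared norm $(R/2)^D$. Let $\Pi$ be the orthogonal projection onto their span. With $\kappa=2^{-D-1}(\ell R^D)^{-1/2}$, put
$$\phi=\kappa\sum_{j,b}u^j_b\psi_{j,b},\qquad v_a=\sum_{a'\in\{0,1\}^D}(-1)^{|a'|}\phi_{a-a'},\qquad\bar w=\mathbf 1+v,$$
where $\mathbf 1$ is the indicator of $[L]^D$. Both $\phi$ and $v$ are supported in $[m]^D$.

By Hoeffding's inequality, $\|\phi\|_\infty\le2^{-D-1}$ for all but a $2ke^{-2\ell}$ fraction of key tuples. Fix such keys. Then $1/2\le\bar w_a\le3/2$ on $[L]^D$, and our filter $w=\bar w/(2L^{D/2})$ has norm at most one.

Given an image $x$, let $\Phi=\phi\star x$. Then $(v\star x)_t=\sum_{a\in\{0,1\}^D}(-1)^{|a|}\Phi_{t+a}$. Sums over boxes therefore telescope, with fixed alternating signs:
$$\sum_{t\in\prod_i[a_i,a_i')}(v\star x)_t=\sum_{t\in\prod_i\{a_i,a_i'\}}\pm\Phi_t.\tag{3}$$

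#### 5.2.2 Cancelling the Unwanted Shifts

The value $F_{\mathbf 1}(x)$ does not involve the keys, so we study $F_{\bar w}(x)-F_{\mathbf 1}(x)$. Say that shift $t$ *sees* the pixels in $t+[L]^D$. A *spike* is a multiple of some $\delta_p$. The *response* of an array $g$ is $\max(\|\mathbf 1\star g\|_\infty,\|\bar w\star g\|_\infty)$.

**Lemma 6.** *Let $g_a=\prod_i\cos(\omega_{j_i}a_i+\theta_i)$ on a cube of side at most $2R$, and zero elsewhere, where $j$ is a key index. The response of $g$ is $O(R^{D/2})$.*

*Proof.* Each value of $\mathbf 1\star g$ is a product of $D$ partial sums of sinusoids. Each factor has absolute value at most $1/\sin(\omega_{j_i}/2)\le\sqrt2$.

A geometric sum of at most $R$ terms at frequency $2\pi n/R$, with $|n|\le R/2$, has modulus at most $\min(R,R/(2|n|))$. As $j'$ ranges over $[R/4,R/2)$, the residues $j_i\pm j'$ are all distinct modulo $R$. So for any interval $I$ of at most $R$ integers and any $\theta$,
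$$\sum_{j'}\Big|\sum_{a\in I}\cos(\omega_{j'}a)\cos(\omega_{j_i}a+\theta)\Big|\le\frac R2(2+\ln R).$$
A translate of $g$ meets at most two of the cubes supporting $\phi$. Thus $\|\phi\star g\|_\infty\le2\kappa(R/2)^D(2+\ln R)^D$. This is $O(R^{D/2})$ because $\ell\ge(2+\ln k)^{2D}$. Finally, $\|v\star g\|_\infty\le2^D\|\phi\star g\|_\infty$. ∎

A single spike confines all dependence on the keys to the corners.

**Lemma 7.** *Let $x=g+S\delta_p$ with $S\ne0$. Suppose either that $g=0$, or that for some $o$ the array $g$ is supported in $o+[m]^D$, its response is at most $|S|/2$, and $p\in o+[L/4,L/2)^D$. Then, with the signs of (3),*
$$F_{\bar w}(x)-F_{\mathbf 1}(x)=\sigma'(S)\sum_{t\in\{0,k_1\}^D}\pm\Phi_t.$$

*Proof.* Every shift with $(v\star x)_t\neq0$ sees $p$. Indeed, either $p\in t+[m]^D$, or $g\ne0$ and $\|t-o\|_\infty<m$. At such a shift, $(\bar w\star x)_t$ and $(\mathbf 1\star x)_t$ both lie in the closed half-line containing $S$. So the difference equals $\sigma'(S)\sum_{t\in[k_1]^D}(v\star x)_t$, and (3) applies. ∎

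With $2D$ spikes we can leave exactly one box of shifts active, and use it to compute an absolute value. Put
$$V_{j_i}=\sum_{t\in[R]}|\sin(\omega_{j_i}t)-\sin(\omega_{j_i}(t+1))|.$$
Each term equals $2\sin(\omega_{j_i}/2)\,|\cos(\omega_{j_i}(t+\frac12))|$. Using $|\cos|\ge\cos^2$ gives $V_{j_i}\ge R/\sqrt2$.

For $z\in\mathbb R^\ell$, define the *signal* $s^{j,z}$ by
$$s^{j,z}_a=z_b\prod_i\frac R{V_{j_i}}\sin(\omega_{j_i}a_i)\quad\text{for }a\in[2bR,2bR+2R)^D,\ 1\le b\le\ell,$$
and zero elsewhere. Let $p^{i,-}$ and $p^{i,+}$ be the pixels whose $i$th coordinates are $-1$ and $L+R-1$ respectively, and whose other coordinates are $L/2$.

**Lemma 8.** *Let $\|z\|_\infty\le\ell^{-3}$, and let $x$ be a translate of*
$$\pm s^{j,z}+\frac{R^{D/2}}\ell\sum_{i=1}^D5^i\big(\pm\delta_{p^{i,-}}\pm\delta_{p^{i,+}}\big)\tag{4}$$
*such that every shift seeing a nonzero pixel lies in $[k_1]^D$. For all choices of signs,*
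$$F_{\bar w}(x)-F_{\mathbf 1}(x)=G\,|\langle z,u^j\rangle|,\qquad G=\tfrac{1-\alpha}2\,\kappa\,(R^2/2)^D.$$

*Proof.* Undo the translation and sum over all $t\in\mathbb Z^D$. Only shifts in $[-L,L+R)^D$ matter. Cut this cube into half-open boxes by cutting each axis at
$$-L,\quad 1-L/2,\quad 0,\quad R,\quad L/2+1,\quad L+R.$$
All shifts in one box see the same spikes.

For $t\in[0,R]^D$, the $b$th cube of $\phi$ reads only the $b$th cube of the signal. Orthogonality gives
$$\Phi_t=\pm\kappa\langle z,u^j\rangle\prod_i\frac{R^2}{2V_{j_i}}\sin(\omega_{j_i}t_i).\tag{5}$$

We claim that $\Phi$ vanishes at every vertex of every box. A spike coordinate minus a cut point is either negative or at least $L/2-R\ge m$, so the spikes contribute nothing. The signal can contribute only if $\|t\|_\infty<m$. At a vertex this forces $t\in\{0,R\}^D$, where (5) vanishes. By (3), $v\star x$ therefore sums to zero on every box.

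**Case 1: the box sees a spike.** It sees at most one of $p^{i,-},p^{i,+}$ for each $i$. Take the largest $i$ seen, and measure in units of $R^{D/2}/\ell$. Under either filter, this spike contributes at least $5^i/2$ in absolute value. The other spikes contribute at most $\frac32\sum_{i'<i}5^{i'}\le\frac38 5^i$. By Lemma 6, the signal contributes $O(1/\ell)$. So both convolutions have the sign of the tallest spike throughout the box. The box contributes a multiple of $\sum_t(v\star x)_t$, which is zero.

**Case 2: the box sees no spike and is not $[R]^D$.** A shift with $\|t\|_\infty<m$ and $t_i\notin[R]$ sees $p^{i,-}$ or $p^{i,+}$. Hence every shift in this box has $\|t\|_\infty\ge m$, and $v\star x=0$ on it.

**Case 3: the box is $[R]^D$.** Each shift sees no spike and the whole signal, which sums to zero. So $\mathbf 1\star x=0$ here. The linear part of $\sigma(v\star x)$ sums to zero, leaving $\frac{1-\alpha}2\sum_t|(v\star x)_t|$. By (5) and the definition of $V_{j_i}$, this is $G|\langle z,u^j\rangle|$. ∎

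#### 5.2.3 The Input Distribution

**Lemma 9.** *If $r_0\ge160\ell^3N$, there is a good embedding.*

*Proof.* We use *corner origins* $o\in\{0,k_1\}^D$ and *interior origins* $o\in(4L\mathbb Z\cap[4L,k_1-4L])^D$. There are at least $k/(8L)^D\ge2N$ interior origins. The *window* of $o$ is $o+[m]^D$. Whatever we place at $o$ will lie in $o+[-1,2L)^D$. No shift sees material from two origins, so $F_{\bar w}$ and $F_{\mathbf 1}$ are additive over origins.

A *guard* at $o$ is a spike $\pm(L/4)^{D/2}\delta_p$, with $p$ uniform in $o+[L/4,L/2)^D$. It adds variance one to each pixel in that range.

**Live images.** Choose $b$ and a corner origin uniformly. Place $\pm\sqrt{3\ell}\,\psi_{j,b}$ in its window and add a guard. By Lemma 6 the response is $O(\sqrt\ell R^{D/2})=o(L^{D/2})$, so Lemma 7 applies. The slopes of $\sigma$ are integer multiples of $1/\alpha_2$. This corner therefore contributes $U_0\zeta u_b^j$ to $F_{\bar w}-F_{\mathbf 1}$, where
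$$U_0=\kappa\sqrt{3\ell}\,(R/2)^D/\alpha_2,\qquad\zeta\in\{\pm\alpha_1,\pm\alpha_2\}.$$
The integer $\zeta$ depends only on the chosen corner and signs.

Let $H=\lfloor k/((8L)^DN)\rfloor$ and $\lambda=U_0/(HG)$. Then $\lambda=O(\sqrt\ell/(HR^D))\le\ell^{O(1)}/k$. Choose $M$ by (2). Assign each vector $z_i$ of Lemma 3 to $H$ prescribed interior origins. At each such origin $o$, place (4) with $z=\lambda z_i$, translated by $o+\tau$ for a uniform $\tau\in[R]^D$. Lemma 8 gives
$$F_{\bar w}(x)=F_{\mathbf 1}(x)+U_0(\Gamma+\nu+\zeta u^j_b).$$
This is (1), with $U=U_0/(2kL^{D/2})=\Theta(\ell^{-3D/2}/k)$.

Because the signs are independent, the covariance of a live image consists of one block $K_o$ on each window and a diagonal part elsewhere. By Lemma 3 it does not depend on the keys. The diagonal entries outside the windows are at most one. At a corner,
$$K_o=\frac{3\ell\,(R/2)^D}{2^D\,\ell\,(R/4)^D}\,\Pi=3\Pi.$$

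At an interior origin, fix $\tau$. Signals with different $j$ lie in orthogonal subspaces, and each has squared norm $O(R^D\ell^{-5})$. Averaging over the $(R/4)^D$ indices gives a covariance of norm $O(\ell^{-5})$. Averaged over $\tau$, the spikes in (4) add variance $O(\ell^{-2})$ per pixel. Hence $K_o\preceq I$.

**Idle images.** These are of two equally likely kinds.

In the first kind, every window holds $(3I-K_o)^{1/2}$ times a fresh uniform sign vector, and every origin gets a guard. Convolving a window's contents with $\mathbf 1$ or $\bar w$ gives Rademacher sums of variance $O(m^D)$. Since $L/m=\ell^2/3$, Hoeffding's inequality shows that Lemma 7 applies at all origins, except with probability $\mathrm{poly}(k)e^{-\Omega(\ell^2)}$. At a corner, $(3I-K_o)^{1/2}=\sqrt3(I-\Pi)$, so the contents are orthogonal to $\phi$. Thus $\Phi$ vanishes at all corners, and $F_{\bar w}(x)=F_{\mathbf 1}(x)$.

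The covariances of the live images and of this first kind add up to a diagonal matrix. It equals $3$ on the windows. At any other pixel $p$ it equals $3-\beta_p$, for some $\beta_p\in[1,3]$.

In the second kind, choose a uniform class of pixels modulo $L$. Put $\pm\sqrt{\beta_pL^D}$ at each pixel $p$ of the class that is outside the windows, and zero elsewhere. No shift sees two of these spikes. Lemma 7 with $g=0$ again gives $F_{\bar w}(x)=F_{\mathbf 1}(x)$.

The three covariances sum to $3I$, so the mixture is isotropic. It is symmetric, and in every image each cube of side $L$ has squared norm $O(L^D)$.

**General stride.** Split the filter and the image into $d^D$ channels by residue modulo $d$. Each channel is a stride-one instance of the size considered above. Give each channel of the filter its own keys, and divide the filter by $d^{D/2}$. An image uses one uniformly chosen channel, multiplied by $d^{D/2}$, and is zero on the others. For live images the channel is part of the key index.

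The formulas for $f_w(x)$ are unchanged, $\|w\|\le1$, and the covariance is $I$. Covering a patch by cubes of side $L$ shows that its squared norm is $O(d^Dr_0^D)=O(r)$. The number of keys is $J=(dR/4)^D\ge r/\ell^{O(1)}$. ∎

### 5.3 The Lower Bound for Every Stride

*Proof of Theorem 3.* Lemma 5 or Lemma 9 gives a good embedding. For large enough $C$, we have $M\to\infty$, $\epsilon\le\ell^{-C}\le(UM/2000)^2$ and $k^2r/\ell^C=o(JM^2)$. Apply Lemma 4. ∎

Taking $\ell=\lfloor k^{\gamma/C}\rfloor$ gives the form stated in Section 1.1.

## 6 Circular Convolutions Are Hard

With circular padding and stride one, images and shifts are both indexed by $(\mathbb Z/k_1\mathbb Z)^D$. The matrix $\sum_tP_t$ then has rank one, so the eigenvalue condition of [GKM18] fails. The next result shows that no other efficient algorithm can succeed here.

**Corollary 1.** *Suppose that Assumption 2 holds, $\ell^C\le r\le k$ and $\epsilon\le\ell^{-C}$. With circular padding and stride one, no polynomial-time algorithm learns under Assumptions 1(a) and 1(b), even if $\rho=0$.*

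*Proof.* Use the construction of Lemma 9 without the corner origins, so that $\zeta=0$. On the torus, $\sum_t(v\star x)_t=0$ because the entries of $v$ sum to zero. The right side of Lemma 7 is therefore zero. Lemma 8 is unaffected.

Only the second kind of idle image needs a change, since $L$ need not divide $k_1$. Split each axis into arcs with lengths in $[L,2L)$, and choose $\tau\in[2L]^D$ uniformly. Use the pixels outside the windows whose positions within their arcs equal $\tau$, with values $\pm\sqrt{\beta_p(2L)^D}$. The covariance is as required, no shift sees two spikes, and patches still have squared norm $O(r)$. The last assertion of Lemma 4 applies. ∎

## References

- [ACPS09] B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO 2009.
- [BG17] A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML 2017.
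- [BKST25] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222.
- [CG19] Y. Cao, Q. Gu. Tight sample complexity of learning one-hidden-layer convolutional neural networks. arXiv:1911.05059.
- [DDWZ26] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- [DG18] S. Du, S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798.
- [DGR99] S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. SIAM J. Comput., 1999.
- [DLS13] A. Daniely, N. Linial, S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. NIPS 2013.
- [DV20] A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. arXiv:2006.03177.
- [DWZ+18] S. Du, Y. Wang, X. Zhai, S. Balakrishnan, R. Salakhutdinov, A. Singh. How many samples are needed to estimate a convolutional or recurrent neural network? arXiv:1805.07883.
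- [GKM18] S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. arXiv:1802.02547.
- [KS09] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. JCSS, 2009.
- [KV94] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.
- [Mic18] D. Micciancio. On the hardness of learning with errors with binary secrets. Theory of Computing 14(13), 2018.
- [Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. JACM, 2009.
- [SST10] N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
- [Zhe26] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## A Omitted Proofs

### A.1 Proof of Lemma 1

The vector $|w^TP_tx|\,x$ is odd in $x$, so its mean is zero. The linear part of $\sigma$ and $\mathbb E[xx^T]=I$ then give the identity. Since $\sigma$ is 1-Lipschitz, Jensen's inequality bounds the loss by $\frac1k\sum_t\mathbb E((w-w')^TP_tx)^2=\|w-w'\|^2$. ∎

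### A.2 Proof of Lemma 2

Given a sample $(a,a')$, start from $c=(u_1a',-a)$. For an LWE sample with error $e$, this vector is uniform subject to $\langle c,u\rangle\equiv e$.

Write $2g(u_b)=g_0+g_1u_b$ with integers $g_0,g_1$. Add $\Delta g_0u_1$ to $c_1$ and $\Delta g_1$ to $c_b$, modulo $q$. This translation increases $\langle c,u\rangle$ by $2\Delta g(u_b)$, so the result has the required law. A uniform sample gives a uniform $c$, and translation preserves uniformity. ∎

### A.3 Proof of Lemma 3

For an integer $X$, let $\mathrm{Dec}(X)=1$ if its distance from $q\mathbb Z$ exceeds $q/4$, and $0$ otherwise. If $c$ encrypts $\beta$ and $X=\langle c,u\rangle$, then $\mathrm{Dec}(X)=\beta$, because $|e|\le q/8$ and $q\ge16$. Since $u_b^2=1$,
$$\beta+\ell\|c\|^2=\big(X^2+\mathrm{Dec}(X)\big)+\sum_{b<b'}(c_bu_b-c_{b'}u_{b'})^2.$$

The right side has at most $\ell^2/2$ terms of the form $g(\langle c',u\rangle)$. Here $c'$ is $c$ or $c_b\delta_b-c_{b'}\delta_{b'}$, and $g(X)$ is $X^2+\mathrm{Dec}(X)$ or $X^2$. Both functions are even, and their half second differences
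$$\lambda_n=\tfrac12\big(g(n+1)-2g(n)+g(n-1)\big)$$
lie in $[0,2]$.

Let $Q=\ell q$. On the integers in $[-Q,Q]$, the function $g(X)-\sum_{|n|<Q}\lambda_n|X-n|$ is even and has zero second differences, so it is constant. Using $\lambda_n=\lambda_{-n}$ and $u_1=\pm1$, we get
$$g(\langle c',u\rangle)=\text{const}+\sum_{|n|<Q}\big|\langle\lambda_n(c'-n\delta_1),u\rangle\big|.$$

Multiply the vectors for bit $i$ of $\nu$ by $2^i$, and collect the known terms in $\Gamma$. There are at most $\ell$ bits, and so at most $\ell\cdot(\ell^2/2)\cdot2Q=N$ vectors. Pad the list with zeros. Each entry is at most $(M/2)\cdot2\cdot2Q\le NM$ in absolute value.

Finally, each vector comes from a single bit ciphertext $c$, and its $b$th entry is a fixed affine function of $c_b$. Any two coordinates of $c$ are independent and uniform, whatever the key and the plaintext. This proves the claim about second moments. ∎

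### A.4 Proof of Theorem 2

Take a $T^{-1/2}$-net of the unit ball with at most $(3\sqrt T)^r$ points. Let $\hat w$ minimize the empirical square loss over the net, and let $w'$ be the net point nearest to $w_*$. Then $|f_{w'}-f_{w_*}|\le\sqrt{Br/T}$ pointwise.

Write $\langle\cdot,\cdot\rangle_T$ for the empirical inner product, and put $g=f_{\hat w}-f_{w'}$. Optimality of $\hat w$ gives
$$\|g\|_T^2\le2\langle\xi+f_{w_*}-f_{w'},\,g\rangle_T.$$
By a Gaussian union bound over the net, with probability at least $0.9$ we have $\langle\xi,g\rangle_T\le O(\sqrt{\rho r\log T/T})\|g\|_T$. Hence $\|f_{\hat w}-f_{w_*}\|_T^2=O(r\log T/T)$.

For the square loss, Theorem 1 of [SST10] implies the following. Suppose that a class has worst-case Rademacher complexity $\mathcal R_T$ and losses at most $b$. Then, with probability at least $0.9$, every member has population loss at most twice its empirical loss plus $O(\mathcal R_T^2\log^3T+b/T)$.

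Apply this to $\{f_w:\|w\|\le1\}$ with the noiseless labels $f_{w_*}(x)$. We have $b\le4Br$. The contraction inequality, applied to each patch and then averaged, gives $\mathcal R_T\le2\sqrt{Br/T}$. So with probability at least $0.8$, the loss of $\hat w$ is $O(r\log^3T/T)$. ∎
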